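# A Converse to the Locality Criterion for Cluster-Based Personalized Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Borodin call a personalized ranking *local* if the order of two pages is unaffected by preferences for clusters containing neither. Their "local-cluster" algorithms meet this criterion, and we ask how different any other local ranking can be. Suppose that clusters have at most $k$ pages and that preferences are independent or uniformly shuffled. We show that every local ranking is then within $O(k)$ expected inversions per page of a local-cluster ranking, however large the collection and however the clusters overlap. The bound is tight and extends to approximately local rankings. For arbitrary preferences we show that overlap does matter, and we determine the exact worst-case gap between misordered pages.

## 1. Introduction

Suppose that a user searching for "mercury" raises her interest in astronomy. Pages about the planet should move up, but two pages about chemistry should not trade places. This is the *locality* criterion of [Lee and Borodin 09]. One way to meet it is to score each page using only the preferences for its own clusters. Lee and Borodin call this a *local-cluster* algorithm. Their PSP algorithm is an example, while Topic-Sensitive PageRank [Haveliwala 03] is not.

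The two notions differ in kind. Locality constrains what the user sees, and it allows the comparison of two pages to depend in any way on the clusters of both. A local-cluster algorithm must give each page a number before knowing what it will be compared with. The goal of this paper is to determine how much is lost by that restriction.

Our main results are as follows:

- For independent or shuffled preferences, every local ranking is within $O(k)$ expected inversions per page of a local-cluster ranking, where $k$ is the largest cluster size. This is tight on every regular clustering with small intersections (Theorems 7.1 and 7.3). For independent preferences, all $N$ pages simultaneously have $O(k\log N)$ inversions with high probability (Theorem 7.2).
- For *any* ranking, the distance to the local-cluster class is determined, up to a constant factor and an additive $O(k)$, by how often the ranking violates locality (Theorem 7.1).
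- Suppose that each page shares a cluster with at most $d$ pages, itself included. For every local ranking, one local-cluster scoring correctly orders all pairs at least $2d$ positions apart, for all preferences. The value $2d$ is optimal, and no bound in terms of $k$ alone is possible (Theorems 6.3 and 6.5).

## 2. Motivation

Two common situations lead to this question.

- *Blended result lists.* Take clusters $C=\{x,x'\}$ and $C'=\{y,y'\}$. Display $x,y,x',y'$ from top to bottom, unless the user strictly prefers $C'$, in which case display $y,y',x,x'$. This rule is local. Scores $f$ depending only on the preference for a page's own cluster would have to satisfy
$$f_x(0)>f_y(0)>f_{x'}(1)>f_{y'}(1)>f_x(0),$$
so no local-cluster algorithm produces it.
- *Several clusterings at once.* Pages may be clustered by topic, place, author, and so on. Every cluster can then be small even though most pairs of pages share a cluster. We therefore want bounds that do not deteriorate with overlap.

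## 3. Preliminaries

Let $G$ be a collection of $N\ge2$ pages, covered by possibly overlapping clusters $C_1,\dots,C_m$. Let $\mathrm{CS}(x)$ be the set of clusters containing $x$, and put
$$k=\max_j|C_j|,\qquad r=\max_x|\mathrm{CS}(x)|,\qquad d=\max_x\Big|\bigcup_{C\in \mathrm{CS}(x)}C\Big|.$$
Thus $k\le d\le rk$.

A *preference vector* $P$ gives each cluster $C$ a value $P(C)\in L$. We take $L\subset[0,1]$ to be a finite set containing $0$ and $1$; no bound depends on its size. We write $P_x$ for the restriction of $P$ to $\mathrm{CS}(x)$.

The query and the cluster-sensitive page ranks $\mu$ are fixed. A *ranking* assigns to each $P$ a strict total order $\prec_P$ on $G$, where $x\prec_P y$ means that $x$ is below $y$. Any personalized search algorithm gives a ranking once ties are broken by a fixed order of the pages. Let $\mathrm{pos}_P(x)\in\{1,\dots,N\}$ be the position of $x$ from the bottom. The *gap* of two pages is the absolute difference of their positions.

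**Definition 3.1.** A ranking is *local* if the order of $x$ and $y$ under $\prec_P$ is determined by $(P_x,P_y)$, for all $x,y$. A *local-cluster scoring*, or simply a *scoring*, is a family $f=(f_x)$ of real functions in which $f_x$ depends only on $P_x$.

These are the notions of [Lee and Borodin 09, Definition 6.3 and Section 5.1] for a fixed instance; breaking ties by a fixed order preserves locality. Every scoring can be written as a function of $\mu$ and $P$ on a page's own clusters, provided that $\mu$ distinguishes pages lying in the same clusters.

**Definition 3.2.** A scoring $f$ *misorders* a pair $x\prec_P y$ at $P$ if $f_x(P_x)\ge f_y(P_y)$. Let $\mathrm{inv}_x(f,P)$ be the number of misordered pairs containing $x$, and let
$$\mathrm{inv}(f,P)=\frac1N\sum_x \mathrm{inv}_x(f,P).$$

Sorting by $f$ puts $x$ within $\mathrm{inv}_x(f,P)$ places of its true position.

**Definition 3.3.** A ranking is *order-monotone* if raising a single preference $P(C)$ never moves a page of $C$ from above to below a page outside $C$.

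## 4. Previous Work

### 4.1. Criteria and Characterizations

Theorem 6.5 of [Lee and Borodin 09] states that linear local-cluster algorithms are monotone and local. Their monotonicity criterion compares numerical scores under different preferences, and applying it with $x=y$ already forces the local-cluster form. Locality refers only to the displayed order, and we know of no earlier converse for it.

In [Altman and Tennenholtz 10], personalized rankings are axiomatized in a trust-graph model without clusters. Closer to our question is [Mishra and Quadir 14], where implementable non-bossy single-object auctions are rationalized by an ordering of (bidder, value) pairs. In our terms, that setting has singleton clusters. We borrow the idea of ordering such pairs, but in our setting an exact representation usually does not exist.

### 4.2. Other Related Results

In [Chudnovsky et al. 08], it is shown that a digraph without directed cycles of length at most three can be made acyclic by deleting no more arcs than it has nonadjacent pairs. A local ranking defines such a digraph (Section 6). An estimate of this type pays for pairs of pages that share a cluster, so its scale is $d$, which can equal $N$ even when $k=2$. Our Theorem 6.5 encodes the blown-up four-cycle from that paper.

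The first round of our algorithm sorts by expected number of wins, a classical rule studied in [Coppersmith et al. 10]. Our analysis uses a variant of the inequality of [Diaconis and Graham 77], together with correlation inequalities from [Finner 92], [Madiman and Barron 07], and [Barthe et al. 11]. Theorem 7.1 has the form of an agreement test, as in [Dinur et al. 17], with pairwise comparisons as the local views.

## 5. A Preference Model and Our Rescoring Algorithm

### 5.1. The Preference Model

We consider two models of a random user, each with a parameter $\kappa$.

- *Independent preferences.* The values $P(C)$ are independent, with arbitrary distributions. Put $\kappa=k$.
- *Shuffled preferences.* The vector $P$ is a uniformly random rearrangement of a fixed vector. Put $\kappa=2k$.

The second model includes a uniform choice of seven equally weighted categories, as in the locality experiment of [Lee and Borodin 09].

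**Definition 5.1.** Given $x\ne y$, draw $P$ from the model, and then draw $P'$ from the model conditioned to agree with $P$ on $\mathrm{CS}(x)\cup\mathrm{CS}(y)$. The *locality defect* of a ranking is
$$\delta=\frac1N\sum_x\sum_{y\ne x}\Pr[\,\prec_P\text{ and }\prec_{P'}\text{ order }x,y\text{ differently}\,].$$
Its *distance from the local-cluster class* is $\mathrm{dist}=\min_f \mathbb E\,\mathrm{inv}(f,P)$.

A local ranking has $\delta=0$. The minimum exists because there are only finitely many patterns of misordered pairs.

### 5.2. The Rescoring Algorithm

A *state* is a pair $(x,a)$ with $a\in L^{\mathrm{CS}(x)}$, so a scoring is a real function on states. One round of the algorithm turns a scoring $f$ into a scoring $f'$. Each page picks the score that, in expectation given its own state, would insert it at the correct position among the old scores.

**Rescoring Step.**

1. Replace the values of $f$ by integers, preserving all strict inequalities, so that states of different pages have different values. This creates no new misordered pair.
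2. Let $\psi(t)=\min\{1,\max\{0,t+\tfrac12\}\}$ and $\varphi_P(t)=\sum_z\psi(t-f_z(P_z))$.
3. For each state $(x,a)$ of positive probability, let $f'_x(a)$ be a solution $t$ of
$$\mathbb E[\varphi_P(t)\mid P_x=a]=\mathbb E[\mathrm{pos}_P(x)-\tfrac12\mid P_x=a].\tag{5.1}$$
Give the remaining states arbitrary scores.

A solution exists because the left side is continuous in $t$ and runs from $0$ to $N$. If $f$ is a fixed numbering $1,\dots,N$ of the pages, then $f'_x$ is the conditional expected position of $x$. Our analysis bounds the error of that scoring by $O(\sqrt{kN})$ for a local ranking. Further rounds remove the dependence on $N$.

## 6. Locality under Arbitrary Preferences

This section makes no probabilistic assumption. We first show that an exact converse almost never holds.

**Lemma 6.1.** *Let $x\in C\setminus C'$ and $y\in C'\setminus C$, and suppose that $x\prec_P y$ exactly when $P(C)=P(C')$. However the other preferences are fixed, every scoring misorders $x,y$ for some $(P(C),P(C'))\in\{0,1\}^2$.*

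*Proof.* With the other preferences fixed, $f_x$ depends only on $P(C)$ and $f_y$ only on $P(C')$. Correctness at all four settings would give $f_x(0)<f_y(0)<f_x(1)<f_y(1)<f_x(0)$. □

**Theorem 6.2.** *Every local ranking on a given clustering is reproduced exactly by a scoring if and only if the clusters form a chain under inclusion.*

*Proof.* If $C$ and $C'$ are incomparable, rank two pages as in Lemma 6.1 and put all other pages below them in a fixed order. This ranking is local and no scoring reproduces it.

If the clusters form a chain, number the pages so that $\mathrm{CS}(x_1)\subseteq\dots\subseteq\mathrm{CS}(x_N)$. Suppose that $x_1,\dots,x_{i-1}$ have been scored correctly. Their scores and the order of $x_1,\dots,x_i$ are determined by $P_{x_i}$. We can therefore choose $f_{x_i}(P_{x_i})$ in the correct interval. □

In contrast, the errors can always be confined to nearby pages.

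**Theorem 6.3.** *For every local ranking there is a scoring that, at every $P$, correctly orders all pairs with gap at least $2d$. In particular, $\mathrm{inv}_x(f,P)\le4d-2$ for all $x$ and $P$. For every $d\ge2$, the first statement fails if $2d$ is replaced by $2d-1$.*

*Proof. Upper bound.* A state $(x,a)$ *occurs* in $P$ if $P_x=a$. Two states are *compatible* if they agree on their common clusters. Distinct compatible states belong to different pages, and any pairwise compatible states occur together in some $P$.

By locality, two compatible states have the same order in every $P$ in which both occur. Write $u\preceq v$ if $u=v$ or $u$ is the lower one. Since each $\prec_P$ is transitive,
$$u\preceq v\preceq w\ \text{ and }\ u,w\text{ compatible}\quad\Longrightarrow\quad u\preceq w.\tag{6.1}$$

Draw an arc $u\to v$ if both states occur in some $P$ with $v$ at least $2d$ positions above $u$. It suffices to show that these arcs form no cycle, since a topological numbering is then the required scoring.

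Suppose that $u_0\to u_1\to\dots\to u_\ell=u_0$, and extend the sequence periodically. For each $i$, choose a preference vector witnessing $u_i\to u_{i+1}$. Let $B_i$ be the set of states occurring in it at the positions from $u_i$ to $u_{i+1}$ inclusive. These states belong to at least $2d+1$ different pages. We claim that
$$i<j,\quad v\in B_i,\quad w\in B_j,\quad v,w\text{ compatible}\quad\Longrightarrow\quad v\preceq w.\tag{6.2}$$

We use induction on $j-i$. If $j=i+1$, then $v\preceq u_{i+1}\preceq w$, and (6.1) applies. Otherwise, note that at most $2d$ pages share a cluster with the page of $v$ or the page of $w$. Hence some $z\in B_{j-1}$ is compatible with both. By induction $v\preceq z\preceq w$, and (6.1) applies again.

Taking $v=u_1\in B_0$ and $w=u_0\in B_\ell$ in (6.2) gives $u_1\preceq u_0$, a contradiction.

*Lower bound.* Take disjoint sets $X,Y$ of $d$ pages each, and fix $x\in X$ and $y\in Y$. Use the clusters $X$, $Y$, $X\setminus\{x\}$, and $Y\setminus\{y\}$. Rank all of $X$ below all of $Y$ if $P(X)=P(Y)$, and above otherwise. Keep $X\setminus\{x\}$ in a fixed order. Put $x$ at the bottom of $X$ if $P(X\setminus\{x\})=1$, and at the top of $X$ otherwise. Treat $Y$ in the same way. This ranking is local.

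By Lemma 6.1, every scoring misorders $x,y$ for some values of $P(X)$ and $P(Y)$. The other two preferences affect neither score. We may choose them to put $x$ and $y$ at opposite ends of the list, where their gap is $2d-1$. □

**Corollary 6.4.** *For every local order-monotone ranking there is a scoring, nondecreasing in every preference, that correctly orders all pairs with gap at least $5d$.*

*Proof.* Take $f$ from Theorem 6.3 and put $g_x(b)=\max_{a\le b}f_x(a)$. Let $x\prec_P y$ have gap at least $5d$. At least $4d$ of the pages between them share no cluster with $x$. Let $z$ be the $2d$th lowest of these pages.

If $P_x$ is lowered to any $a\le P_x$, these pages keep their states and their mutual order, and $x$ remains below them. Thus $f_x(a)<f_z(P_z)$. At $P$, the page $y$ is at least $2d$ positions above $z$. Hence $g_x(P_x)<f_z(P_z)<f_y(P_y)\le g_y(P_y)$. □

Theorem 6.3 gives $O(rk)$ inversions per page. We next show that the factor $r$ is necessary, even on average over the pages.

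**Theorem 6.5.** *Let $k$ be even and $r,M\ge1$. There is a clustering of $N=2rkM$ pages, with $k$ pages in each cluster and each page in $r$ clusters, that admits a local order-monotone ranking with*
$$\max_P\ \mathrm{inv}(f,P)\ge rk/16\quad\text{for every scoring }f.$$
*In particular, with clusters of size two, every scoring can be forced to misorder more than $1/32$ of all pairs for some user.*

*Proof.* First let $M=1$. Take sets $A_0,\dots,A_3$, indexed modulo $4$, each consisting of $r$ groups of $k/2$ pages. The clusters are the $2r^2$ unions of a group in $A_i$ with a group in $A_{i+2}$, for $i=0,1$.

Call a page of $A_0\cup A_1$ *active* if all its clusters have preference $1$. Call a page of $A_2\cup A_3$ active if all its clusters have preference $0$. The sets $A_i$ and $A_{i+2}$ cannot both contain active pages, so all active pages lie in some $A_i\cup A_{i+1}$.

Rank in three tiers. The inactive pages of $A_0\cup A_1$ go at the bottom and the inactive pages of $A_2\cup A_3$ at the top, each in a fixed order. The active pages go in the middle, with $A_i$ below $A_{i+1}$ and a fixed order within each set. The order of two given pages is determined by their tiers, so the ranking is local. Raising $P(C)$ can change tiers only by promoting pages of $C$, so it is order-monotone.

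For each $i$ there is a vector $P^i$ with entries in $\{0,1\}$ whose active pages are exactly $A_i\cup A_{i+1}$. A page has only one active state, and hence only one score when active. For every choice of $x_i\in A_i$, $0\le i\le3$, some pair $x_i,x_{i+1}$ is therefore misordered at $P^i$. Averaging over these choices shows that the four vectors together have at least $(rk/2)^2$ misordered pairs. One of them has at least $r^2k^2/16=N^2/64$, which gives $\mathrm{inv}(f,P^i)\ge rk/16$.

For general $M$, stack $M$ disjoint copies in a fixed order and sum the same count. □

## 7. The Correctness of the Rescoring Algorithm

For a random user, the dependence on overlap disappears.

**Theorem 7.1.** *In either preference model, every ranking on every clustering satisfies*
$$\frac\delta2\ \le\ \mathrm{dist}\ \le\ 8\delta+32\kappa .$$
*For a local ranking, $\lceil\log_2\log_2N\rceil$ rescoring rounds from any initial scoring give $\mathbb E\,\mathrm{inv}(f,P)\le64\kappa$.*

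**Theorem 7.2.** *For independent preferences, every local ranking has a scoring $f$ with*
$$\frac1N\sum_x\mathbb E\exp\Big(\frac{\mathrm{inv}_x(f,P)}{64k}\Big)\le4 .$$
*Consequently, for $0<\eta<1$, with probability at least $1-\eta$ every page has $\mathrm{inv}_x(f,P)\le64k\ln(4N/\eta)$.*

Both theorems are proved in the appendix (Section 9). We now show that the dependence on $k$ is correct for a broad class of clusterings, including all partitions into at least two equal parts.

**Theorem 7.3.** *Let the preferences be independent and uniform on $\{0,1\}$.*

*(1) Suppose that there are $m\ge2$ clusters, all of size $k$, that any two share at most $k/4$ pages, and that all pages lie in equally many clusters. Then some local ranking has $\mathrm{dist}\ge k/64$.*

*(2) For every even $k$ there are local rankings, with $N\to\infty$, for which every scoring has $\max_x\mathrm{inv}_x(f,P)=\Omega\big(k\sqrt{\log(N/k)}\big)$ with probability tending to one.*

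*Proof.* (1) We select disjoint pairs of blocks greedily. While fewer than $N/4$ pages have been used, the average cluster contains fewer than $k/4$ used pages. More than half of the clusters, and hence at least two, then contain at most $k/2$ used pages. Take two such clusters $C,C'$. Let $A$ and $B$ be the unused parts of $C\setminus C'$ and $C'\setminus C$, and mark them as used. Both have at least $k/4$ pages, so $|A||B|\ge\frac k8(|A|+|B|)$.

Stack the sets $A\cup B$ and the leftover pages in a fixed order, and fix the order inside each block. Put $A$ below $B$ if $P(C)=P(C')$, and above otherwise. The ranking is local. By Lemma 6.1, any scoring misorders each pair in $A\times B$ with probability at least $1/4$. The expected number of misordered pairs is thus at least $\frac14\cdot\frac k8\cdot\frac N4$. Multiplying by $2/N$ gives the bound.

(2) Use the ranking of Theorem 6.5 with $M\ge16$ and $r=\lfloor\frac12\sqrt{\log_2M}\rfloor$, and fix a scoring. Each copy has a setting of its own $2r^2$ preferences under which one of its pages has at least $rk/16$ inversions. These settings occur independently, each with probability $2^{-2r^2}\ge M^{-1/2}$. At least one occurs with probability at least $1-e^{-\sqrt M}$. Finally, $N/k=2rM$. □

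Topic-Sensitive PageRank shows that the term $\delta$ in Theorem 7.1 can dominate. Take singleton clusters, and match the pages into pairs $x,x'$ that link only to each other. With teleportation probability $0<\epsilon<1$, the score of $x$ is proportional to $P(\{x\})+(1-\epsilon)P(\{x'\})$. Let the preferences be independent uniform bits. If $y\ne x,x'$ and $P(\{x\})=P(\{y\})$, the two orders of $x,y$ have conditional probabilities $1/4$ and $3/4$. Hence $\delta\ge3(N-2)/16$, and $\mathrm{dist}=\Omega(N)$ although $k=1$.

## 8. Conclusion

We have shown that the locality criterion nearly characterizes the algorithms it was introduced to justify. The cost of restricting to local-cluster scorings is $\Theta(k)$ inversions per page for a random user and $\Theta(rk)$ for the worst user, whatever the size of the collection.

For the worst page shown to a random user, our bounds leave a gap between $k\sqrt{\log(N/k)}$ and $k\log N$. We have also not addressed computational cost. The rescoring algorithm uses exact conditional expectations, and a page can have $|L|^r$ states.

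## 9. Appendix: Proofs of Theorems 7.1 and 7.2

We write $\mathbb E_x$ and $\mathrm{Var}_x$ for expectation and variance conditional on $P_x$. For independent preferences, the first claim is the variance drop lemma of [Madiman and Barron 07, Lemma 2]. The proof below covers both models and follows the method of [Barthe et al. 11].

**Claim 9.1.** *Fix a value of $P_x$. If each $h_z$ depends only on $P_z$, then $\mathrm{Var}_x\big(\sum_zh_z\big)\le\kappa\sum_z\mathrm{Var}_x(h_z)$.*

*Proof.* After conditioning, the remaining preferences follow a model of the same kind. It therefore suffices to prove the unconditional statement, and we may assume that $\mathbb Eh_z=0$.

Define orthogonal projections $D_e$ on $L^2$ as follows. In the independent model, $e$ is a cluster, and $D_eh$ is $h$ minus its average over that coordinate. In the shuffled model, $e$ is a pair of clusters, and $D_eh=(h-h\circ\tau_e)/2$, where $\tau_e$ exchanges their preferences. In both cases, $D_e$ annihilates every function of $P_z$ for all but at most $\kappa$ pages $z$.

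Let $\Delta=\sum_eD_e$, so that $\langle g,\Delta g\rangle=\sum_e\|D_eg\|^2$. Its kernel consists of the constants. Moreover, $\Delta$ maps functions of $P_z$ to functions of $P_z$. This is immediate in the independent model. In the shuffled model, the only terms to check exchange a given cluster of $\mathrm{CS}(z)$ with the clusters outside $\mathrm{CS}(z)$. Their sum depends only on $P_z$ and on the multiset of outside values, which $P_z$ determines.

It follows that $g_z=\Delta^{-1/2}h_z$, defined on the space of mean-zero functions, depends only on $P_z$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_zh_z\Big\|^2=\sum_e\Big\|\sum_zD_eg_z\Big\|^2\le\kappa\sum_z\sum_e\|D_eg_z\|^2=\kappa\sum_z\|h_z\|^2.\qquad\square$$

Now let $f$ be a scoring normalized as in step 1 of the algorithm, and let $f'$ be the result of the round. We suppress the argument $P$. For $z\ne x$, let $Y_{xz}$ be the indicator of $z\prec_P x$, and put $Y_{xx}=\frac12$. Define
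$$R_x=\sum_zY_{xz}=\mathrm{pos}_P(x)-\tfrac12,\qquad b_{xz}=\mathbb E[Y_{xz}\mid P_x,P_z],$$
$$\xi_{xz}=\psi(f'_x-f_z)-b_{xz},\qquad e_x=\varphi_P(f'_x)-R_x .$$
Then
$$e_x=\sum_z\xi_{xz}+\sum_z(b_{xz}-Y_{xz}).\tag{9.1}$$
For $z\ne x$, conditionally on $(P_x,P_z)$, both the mean of $|b_{xz}-Y_{xz}|$ and the probability in Definition 5.1 equal $2b_{xz}(1-b_{xz})$. Hence
$$\frac1N\sum_{x,z}\mathbb E|b_{xz}-Y_{xz}|=\delta.\tag{9.2}$$

The next claim is the main step. It bounds the noise in the new score of $x$ by the number of its old errors, with no dependence on $N$.

**Claim 9.2.** *We have $\sum_z\mathbb E_x\xi_{xz}=0$ and $\sum_z\mathbb E_x\xi_{xz}^2\le2\,\mathbb E_x\mathrm{inv}_x(f)$.*

*Proof.* The first statement is (5.1). For the second, note that $|\xi_{xz}|\le1$ and that $\xi_{xz}$ is the conditional expectation of $\psi(f'_x-f_z)-Y_{xz}$ given $(P_x,P_z)$. Therefore
$$\begin{aligned}\sum_z\mathbb E_x\xi_{xz}^2&\le\sum_z\mathbb E_x|\psi(f'_x-f_z)-Y_{xz}|\\&\le\sum_z\mathbb E_x|\psi(f'_x-f_z)-\psi(f_x-f_z)|+\sum_z\mathbb E_x|\psi(f_x-f_z)-Y_{xz}|.\end{aligned}$$

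By the normalization, $\psi(f_x-f_z)$ is the indicator of $f_z<f_x$ for $z\ne x$, and is $\frac12$ for $z=x$. The second sum on the last line thus equals $\mathbb E_x\mathrm{inv}_x(f)$.

In the first sum, every nonzero difference has the sign of $f'_x-f_x$, which is fixed given $P_x$. That sum therefore equals $|\mathbb E_x[\varphi_P(f'_x)-\varphi_P(f_x)]|$. By (5.1), this is
$$\big|\mathbb E_x[R_x-\varphi_P(f_x)]\big|\le\sum_z\mathbb E_x|Y_{xz}-\psi(f_x-f_z)|=\mathbb E_x\mathrm{inv}_x(f).\qquad\square$$

**Claim 9.3.** *For every $P$ and every nondecreasing convex function $\Phi$ on $\mathbb R$,*
$$\sum_x\Phi(\mathrm{inv}_x(f'))\le\sum_x\Phi(4|e_x|).$$

*Proof.* Suppose that $f'$ misorders $x\prec_P y$. Since $\varphi_P$ is nondecreasing, $0<R_y-R_x\le e_x-e_y$. Charge the pair to $x$ if $R_y-R_x\le2e_x$. Otherwise $R_y-R_x\le-2e_y$, and we charge it to $y$.

A page $x$ is charged only for partners on one side of it, determined by the sign of $e_x$. It thus receives at most one charge for each gap from $1$ to $\rho_x=\lfloor2|e_x|\rfloor$, and no others.

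Write the $\rho_x$ in decreasing order as $\rho_{(1)}\ge\dots\ge\rho_{(N)}$. Let $S$ be any set of $s$ pages, and put $u=\rho_{(s)}$. Pairs with gap at most $u$ contribute at most $2us$ to $\sum_{x\in S}\mathrm{inv}_x(f')$. There are at most $\sum_{i\le s}(\rho_{(i)}-u)$ misordered pairs with larger gap, and each contributes at most two. Hence
$$\sum_{x\in S}\mathrm{inv}_x(f')\le2\sum_{i\le s}\rho_{(i)}.$$
So $(\mathrm{inv}_x(f'))_x$ is weakly majorized by $(2\rho_x)_x$. Weak majorization implies the corresponding inequality between sums of any nondecreasing convex function [Marshall et al. 11, Proposition 4.B.2]. Since $2\rho_x\le4|e_x|$, the claim follows. □

*Proof of Theorem 7.1. Lower bound.* In Definition 5.1, any scoring gives $x$ and $y$ the same scores at $P'$ as at $P$. If the two vectors order the pair differently, the scoring misorders it at one of them. Since $P$ and $P'$ have the same distribution, summing gives $\delta\le2\,\mathbb E\,\mathrm{inv}(f)$.

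*Upper bound.* Given $P_x$, the variable $\xi_{xz}$ depends only on $P_z$. Claims 9.1 and 9.2 give
$$\mathbb E_x\Big(\sum_z\xi_{xz}\Big)^2\le2\kappa\,\mathbb E_x\mathrm{inv}_x(f).$$
Put $K=\mathbb E\,\mathrm{inv}(f)$ and $K'=\mathbb E\,\mathrm{inv}(f')$. By (9.1), (9.2), and the Cauchy–Schwarz inequality, $\frac1N\sum_x\mathbb E|e_x|\le\delta+\sqrt{2\kappa K}$. Claim 9.3 with $\Phi(t)=t$ now yields
$$K'\le4\delta+\sqrt{32\kappa K}\le4\delta+\frac K2+16\kappa.\tag{9.3}$$
If $f$ is optimal, then $\mathrm{dist}=K\le K'$, and so $\mathrm{dist}\le8\delta+32\kappa$.

If $\delta=0$, we iterate the first inequality of (9.3), starting from $K\le N$. After $i$ rounds the error is at most $32\kappa N^{2^{-i}}$. This is at most $64\kappa$ once $i\ge\log_2\log_2N$. □

*Proof of Theorem 7.2.* We use the generalized Hölder inequality of [Finner 92]. It states that if $h_z\ge0$ are functions of independent variables, and each variable is used by at most $k$ of the functions, then
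$$\mathbb E\prod_zh_z\le\prod_z(\mathbb Eh_z^k)^{1/k}.$$
For related tail bounds, see [Gavinsky et al. 15].

Since the ranking is local, $e_x=\sum_z\xi_{xz}$ almost surely. Let $|\lambda|\le1$. Apply the inequality conditionally on $P_x$, and then use Claim 9.2 and the bound $\exp(t)\le1+t+t^2$ for $|t|\le1$. We obtain
$$\mathbb E_x\exp\Big(\frac{\lambda e_x}k\Big)\le\prod_z\big(\mathbb E_x\exp(\lambda\xi_{xz})\big)^{1/k}\le\exp\Big(\frac{2\lambda^2}k\,\mathbb E_x\mathrm{inv}_x(f)\Big).$$
Taking $\lambda=\pm\frac1{16}$ and using Jensen's inequality gives
$$\mathbb E\exp\Big(\frac{|e_x|}{16k}\Big)\le2\,\mathbb E\exp\Big(\frac{\mathrm{inv}_x(f)}{128k}\Big).$$

Let $W(f)$ be the average in the statement of the theorem. Claim 9.3 with $\Phi(t)=\exp(t/(64k))$, followed by the last display and the Cauchy–Schwarz inequality, gives $W(f')\le2\sqrt{W(f)}$. If $f$ minimizes $W$, then $W(f)\le W(f')$, and hence $W(f)\le4$. The final assertion follows from Markov's inequality applied to $\sum_x\exp(\mathrm{inv}_x(f)/(64k))$. □

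## References

[Altman and Tennenholtz 10] A. Altman and M. Tennenholtz. "An Axiomatic Approach to Personalized Ranking Systems." *J. ACM* 57:4 (2010), Article 26.

[Barthe et al. 11] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. "Correlation and Brascamp–Lieb Inequalities for Markov Semigroups." *Int. Math. Res. Not.* 2011:10 (2011), 2177–2216.

[Chudnovsky et al. 08] M. Chudnovsky, P. Seymour, and B. Sullivan. "Cycles in Dense Digraphs." *Combinatorica* 28:1 (2008), 1–18.

[Coppersmith et al. 10] D. Coppersmith, L. Fleischer, and A. Rudra. "Ordering by Weighted Number of Wins Gives a Good Ranking for Weighted Tournaments." *ACM Trans. Algorithms* 6:3 (2010), Article 55.

[Diaconis and Graham 77] P. Diaconis and R. L. Graham. "Spearman's Footrule as a Measure of Disarray." *J. Roy. Statist. Soc. Ser. B* 39:2 (1977), 262–268.

[Dinur et al. 17] I. Dinur, Y. Filmus, and P. Harsha. "Agreement Tests on Graphs and Hypergraphs." arXiv:1711.09426, 2017.

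[Finner 92] H. Finner. "A Generalization of Hölder's Inequality and Some Probability Inequalities." *Ann. Probab.* 20:4 (1992), 1893–1901.

[Gavinsky et al. 15] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. "A Tail Bound for Read-$k$ Families of Functions." *Random Structures & Algorithms* 47:1 (2015), 99–108.

[Haveliwala 03] T. H. Haveliwala. "Topic-Sensitive PageRank: A Context-Sensitive Ranking Algorithm for Web Search." *IEEE Trans. Knowl. Data Eng.* 15:4 (2003), 784–796.

[Lee and Borodin 09] H. C. Lee and A. Borodin. "Criteria for Cluster-Based Personalized Search." *Internet Mathematics* 6:3 (2009), 399–435.

[Madiman and Barron 07] M. Madiman and A. Barron. "Generalized Entropy Power Inequalities and Monotonicity Properties of Information." *IEEE Trans. Inform. Theory* 53:7 (2007), 2317–2329.

[Marshall et al. 11] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, second edition. New York: Springer, 2011.

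[Mishra and Quadir 14] D. Mishra and A. Quadir. "Non-bossy Single Object Auctions." *Economic Theory Bulletin* 2 (2014), 93–110.
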